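# The Cost of a Diagonal Latent Covariance in Amortized Gaussian Process Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent neural processes usually give their latent variable a diagonal covariance. We determine what this costs when a model with a linear decoder and bounded predictive variance amortizes a Gaussian process. The kernel may be squared-exponential, Matérn or linear, the inputs are uniform on the sphere in $\mathbb R^m$, and the context size is proportional to $m$. After optimizing over all encoders and decoder features, the expected Kullback–Leibler (KL) divergence is a staircase in the latent dimension $d_z$. For $\log d_z=m^\theta$ it is asymptotic to $\rho^2/(2m)$ when $0<\theta<1/3$ and to $\rho^4/(2m^2)$ when $1/3<\theta<1/2$, where $\rho$ is an explicit constant. When $\theta>1/2$ it is smaller than every power of $1/m$. The first value is already attained by an error bar that ignores the target. We also find the exact shape of the first drop, which ends at $\log d_z=\frac34(4\rho^2m)^{1/3}$. With a full covariance, polynomial latent dimension reaches any inverse-polynomial accuracy.

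## 1 Introduction

Gaussian process (GP) regression gives each target its own error bar, at a cost cubic in the context size $n$. A latent neural process (LNP; Garnelo et al., 2018) replaces this computation by a learned map from the context to a Gaussian latent variable, which is then decoded at the target.

Young (2026a) traces the KL divergence between the two predictives to label contamination, an information bottleneck and an amortization gap. That paper proposes second-order pooling to reduce the gap from order $1/n$ to order $1/n^2$, and leaves lower bounds open. Its analysis allows a full latent covariance, while the models it trains follow common practice and use a diagonal one.

For one-point predictions the difference looks harmless, because the squares of about $m^2$ linear features span all quadratic forms on $\mathbb R^m$. A diagonal covariance, however, can combine those squares only with nonnegative weights. We show that in high dimension this leaves an error of order $1/n$ that no encoder or pooling rule removes.

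Earlier obstructions are of other kinds. Young (2026b) shows that matching the GP mean exactly needs $d_z\ge n$. Foong et al. (2020) show that shallow mean-field ReLU networks cannot express certain variance functions.

The closest mathematics concerns extension complexity. Adapting Klartag and Regev (2011), Fawzi (2021) proves that an exact nonnegative factorization of $1+x^\top Ax$, for a scaled Gaussian matrix $A$, needs $e^{cm^{1/3}}$ terms. Song and Parrilo (2021) extend this to semidefinite blocks and suggest that higher moments might give more. Both papers leave tightness open.

Our contributions are: (i) a version of Fawzi's correlation bound with the sharp constant; (ii) a fourth-order inequality that remains effective up to $e^{c\sqrt m}$ terms; (iii) constructions matching both inequalities; and (iv) the resulting optimal KL divergence for diagonal LNPs (Theorem 2).

## 2 Setup

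### 2.1 Gaussian Process

Let $f\sim\mathcal{GP}(0,k)$ on the unit sphere $S^{m-1}$, with
$$k(x,x')=\sum_{j\ge0}a_j(x^\top x')^j,\qquad a_j\ge0,\quad \sum_ja_j=1,\quad a_1>0 .$$
The squared-exponential kernel with lengthscale $\ell$ has $a_j=e^{-1/\ell^2}\ell^{-2j}/j!$. Matérn kernels are scale mixtures of these, and the linear kernel has $a_1=1$.

The context is $C=\{(x_i,y_i)\}_{i\le n}$, where $y_i=f(x_i)+\epsilon_i$ with independent $\mathcal N(0,\sigma_\epsilon^2)$ noise. The $x_i$ and the target $x$ are independent and uniform. We fix $(a_j)$ and $\sigma_\epsilon^2>0$, and let $m\to\infty$ with $n/m\to\alpha\in(0,\infty)$.

Let $X$ have rows $x_i^\top$, let $K$ be the kernel matrix, and put $M=(K+\sigma_\epsilon^2I)^{-1}$ and $k_x=(k(x_i,x))_i$. As in Young (2026a), the GP predictive has mean and variance
$$\mu_{\rm GP}=k_x^\top My,\qquad V=1-k_x^\top Mk_x .$$

Let $\lambda$ follow the limiting spectral law of $X^\top X$, the Marchenko–Pastur law with mean and variance $\alpha$. Define
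$$\beta(\lambda)=\frac{a_1^2\lambda}{a_1\lambda+1-a_0-a_1+\sigma_\epsilon^2},\qquad \rho^2=\frac{\operatorname{Var}\beta(\lambda)}{(1-a_0-\mathbb E\beta(\lambda))^2}>0,\qquad \kappa=\frac{1+2\alpha/\sigma_\epsilon^2}{a_1}.$$

### 2.2 Latent Neural Process

**Definition 1.** An LNP consists of a latent distribution $\mathcal N(\mu_z(C),\Sigma_z(C))$ on $\mathbb R^{d_z}$ and a decoder $\mathcal N(w(x)^\top z+b(x),\sigma_d^2)$. The maps $\mu_z,\Sigma_z,w,b$ are arbitrary measurable functions. The LNP is *diagonal* if $\Sigma_z(C)$ is always diagonal.

This is the model of Young (2026a) with an unrestricted encoder. Our constructions can be realized by mean aggregation, since the averaged monomials of degree at most $n$ determine $C$. We allow zero variances, which an arbitrarily small perturbation removes from our constructions.

The predictive variance is $W=w(x)^\top\Sigma_z(C)w(x)+\sigma_d^2$. Say that a function has *nonnegative rank at most $N$* if it equals $\sum_{j\le N}\phi_j(C)\psi_j(x)$ with measurable $\phi_j,\psi_j\ge0$. In a diagonal LNP, $W$ has nonnegative rank at most $d_z+1$. Conversely, taking $w_j=\sqrt{\psi_j}$ realizes any such sum with $N$ latent coordinates of mean zero.

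### 2.3 Predictive KL Divergence

The divergence between the two predictives is
$$\mathrm{KL}(p_{\rm GP}\|p_{\rm LNP})=\mathrm{kl}(V,W)+\frac{(\mu_{\rm GP}-\mu_{\rm LNP})^2}{2W},\qquad \mathrm{kl}(V,W)=\frac12\Big(\frac VW-1-\log\frac VW\Big).$$

**Assumption 1.** $W\le\sigma_u^2$ everywhere, for a fixed constant $\sigma_u^2\ge3e^\kappa$.

This is the upper half of the bounded-variance assumption of Young (2026a). The lower bounds hold for any fixed $\sigma_u^2$. We study
$$\mathcal E(D)=\inf\big\{\mathbb E\,\mathrm{KL}(p_{\rm GP}\|p_{\rm LNP}):\ \text{diagonal LNPs with }d_z\le D\text{ satisfying Assumption 1}\big\}.$$

We write $Z=O_*(\varepsilon)$ if $\|Z\|_{L^p}=O(\varepsilon)$ for every fixed finite $p$, and define $o_*$ likewise. A quantity is *negligible* if it is $O(m^{-p})$ for every $p$. The symbol $\mathbb E_x$ averages over the target only.

## 3 Structure of the Variance Error

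### 3.1 The Exact Variance

To leading order, $V$ depends on the target through a randomly oriented quadratic form. Put
$$B=a_1^2X^\top MX,\qquad v=1-a_0^2\mathbf 1^\top M\mathbf 1-\frac{\operatorname{tr}B}m,\qquad A=\frac1v\Big(\frac{\operatorname{tr}B}mI-B\Big),$$
and
$$Y=x^\top Ax,\qquad T=Y^2-\frac{4\,x^\top A^2x}{m+4}+\frac{2\|A\|_F^2}{(m+2)(m+4)}.\tag{1}$$
For each context, $T$ is the degree-four spherical harmonic component of $Y^2$. It is therefore orthogonal to all polynomials in $x$ of degree at most three.

**Proposition 1 (Variance Expansion).** For large $m$:

1. $1/\kappa\le v\le1$ and $\|A\|_{\rm op}\le\kappa$. The matrix $A$ is traceless, its law is invariant under orthogonal conjugation, and $\|A\|_F^2/m\to\rho^2$ in probability.
2. $V=v(1+Y)+R+o_*(1/m)$, where $R=O_*(1/m)$ is a polynomial in $x$ of degree at most three.
3. For fixed $J\ge4$, $V$ is within $O_*(m^{1-J/2})$ of a polynomial in $x$ of degree less than $J$.
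4. $Y=O_*(m^{-1/2})$ and $T=Y^2-\mathbb E_xY^2+O_*(m^{-3/2})$. Also $m\,\mathbb EY^2\to2\rho^2$ and $m^2\,\mathbb ET^2\to8\rho^4$.

*Proof sketch.* Linearize $K$ as in El Karoui (2010), and expand $k_x$ in entrywise powers of $Xx$. Appendix A.1 has the details.

**Proposition 2 (Full Covariance).** For each fixed $J\ge1$, an LNP with full covariance, $d_z=\binom{m+J}J$ and $W\le1$ attains $\mathbb E\,\mathrm{KL}=O(m^{-J})$.

*Proof sketch.* Use the exact posterior of the coefficients of $f$ up to degree $J$. Appendix A.2 has the details.

**Remark 1.** For the linear kernel, second-order pooling and a full covariance with $d_z=m$ give zero error. Theorem 2 applies to this kernel too, so the cost it measures is due to diagonality.

### 3.2 Limits of a Diagonal Model

**Theorem 1 (Two Obstructions).** Let $A=A(C)$ be any traceless symmetric random matrix with $\|A\|_{\rm op}\le\kappa$ whose law is invariant under orthogonal conjugation. Define $Y,T$ by (1). Let $0\le U\le u_0$ have nonnegative rank at most $N$, with $\mathbb EU>0$. Suppose $L=\log N+5\log m\le m$. Then, with implied constants depending only on $\kappa$ and $u_0$:

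(a) If $\|A\|_F^2\le r^2m$ almost surely, then
$$\mathbb E[UY]\le r\Big(\frac{4L}{3m}\Big)^{3/2}\mathbb EU+O\Big(\frac L{m^{3/2}}+\frac{L^2}{m^2}\Big).$$

(b) In all cases,
$$\mathbb E[UT]\ge\frac{(\mathbb E[UY])^2}{\mathbb EU}-O\Big(\frac{L^2}{m^3}\Big).$$

*Proof sketch.* Each term of $U$ reweights $A$ and $x$ independently, and the two log-densities share a budget $L$. Optimizing the split gives (a). For (b), increasing the covariance of $A$ can lower the mean of $T$ only through the small second term in (1). A decrease in covariance is bounded in operator norm, and a moment inequality for quartic forms controls its effect. Appendix A.3 has the details.

**Remark 2.** Part (b) says that a model of nonnegative rank $e^{o(\sqrt m)}$ which reproduces the term $Y$ must also produce a spurious term of at least $T/2$, as $e^Y$ does. The true variance has no such term. A related principle, that large product sets cannot concentrate an inner product, underlies Chakrabarti and Regev (2012) and Vidick (2012).

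Part (b) also raises the exponent in Theorem 2 of Fawzi (2021) from $1/3$ to $1/2$.

**Corollary 1.** A polytope that contains the $m\times m$ unit-trace positive semidefinite matrices and has at most twice their Gaussian width has extension complexity $e^{\Omega(\sqrt m)}$.

*Proof.* Let $G$ be a standard Gaussian traceless symmetric matrix. Fawzi (2021, Section 4) gives an event $\mathcal G$, of probability bounded below, with two properties. On it, $\|G\|_{\rm op}\le15\sqrt m$. The function $U=\mathbf 1_{\mathcal G}\,(1+x^\top Gx/(15\sqrt m))$ has nonnegative rank at most the extension complexity plus one. The factors solve linear programs and can be chosen measurably.

Take $A=G/(15\sqrt m)$, replaced by zero when its norm exceeds one. Then $U\le2$, $\mathbb E[UT]=0$ and $\mathbb E[UY]=\Omega(1/m)$. Part (b) forces $L^2=\Omega(m)$. ∎

### 3.3 Matching Constructions

**Proposition 3 (Exponential Features).** Fix $r,\delta>0$ and let $L=\frac34(4r^2m)^{1/3}$. For large $m$ there is a function $\Xi(A,x)$ of nonnegative rank at most $e^{(1+\delta)L}$ such that
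$$|\Xi(A,x)-e^{x^\top Ax}|\le m^{-2}$$
for all $x\in S^{m-1}$ and all traceless symmetric $A$ with $\|A\|_{\rm op}\le\kappa$ and $\|A\|_F^2\le r^2m$.

*Proof sketch.* Write $e^{x^\top Ax}$ as the Gaussian average of a product of two likelihood ratios. One changes the covariance according to $A$ and costs $L/3$. The other shifts the mean along $x$ and costs $2L/3$. Truncate both and sample. Appendix A.4 has the details.

**Proposition 4 (Softmax Features).** Fix $J$, $c>0$ and $\theta\in(0,1]$, and let $L=m^\theta$. Let $F=F_0+\dots+F_J$, where $F_j(C,\cdot)$ is a spherical harmonic of degree $j$. Suppose
$$F_0-1=O_*(m^{-c}),\qquad F_j=O_*\big(m^{-c}(L/m)^{j/2}\big)\quad(j\ge1).$$
Then there is a function $\hat F$ with values in $[\frac12,\frac32]$ and nonnegative rank at most $\lceil e^{2L}\rceil$ such that $\|\hat F-F\|_{L^2}$ is negligible.

*Proof sketch.* The harmonic extension of $F$ at a noisy copy of $x$ is an unbiased estimate of $F$, and it is positive with high probability. Average it by importance sampling. Appendix A.5 has the details.

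**Remark 3.** Both constructions use the positive random features of Choromanski et al. (2021). The sampling step in the first is soft covering (Wyner, 1975). The second follows the random-codebook idea in Raz's (1999) communication protocol of cost about $\sqrt m$.

## 4 Combined Upper and Lower Bounds

**Theorem 2 (Optimal KL Divergence of Diagonal LNPs).** Let $L_*=\frac34(4\rho^2m)^{1/3}$, fix $\varepsilon\in(0,\frac16)$, and let $D=D(m)\ge m^2$.

(a) If $(\log D)/L_*\to t\in[0,\infty)$, then
$$m\,\mathcal E(D)\to\frac{\rho^2}2\,\big(1-t^{3/2}\big)_+^2 .$$
For $t=0$ the limit is attained by a variance that does not depend on the target.

(b) If $m^{1/3+\varepsilon}\le\log D=o(m^{1/2})$, then $m^2\,\mathcal E(D)\to\rho^4/2$.

(c) If $\log D\ge m^{1/2+\varepsilon}$, then $\mathcal E(D)$ is negligible.

*Proof.* We first record two comparisons between $\mathrm{kl}$ and squared error. By Taylor's theorem, $\mathrm{kl}(V,W)=(V-W)^2/(4\zeta^2)$ for some $\zeta$ between $V$ and $W$.

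Suppose that $\mathbb E\,\mathrm{kl}\to0$. Then $\zeta/v$ is bounded and tends to one in probability. If $\|Z\|_{L^4}=O(\|Z\|_{L^2})$, it follows that $\|Z\zeta/v\|_{L^2}\sim\|Z\|_{L^2}$. Cauchy–Schwarz gives
$$\mathbb E\,\mathrm{kl}\ge(1-o(1))\frac{\big(\mathbb E[(W-V)Z/v]\big)^2}{4\,\mathbb EZ^2}.\tag{2}$$

Suppose instead that $W$ lies between two positive constants, and that $(W-V)/v=Z+Z'$ with $\|Z\|_{L^4}=O(m^{-p})$ and $\|Z'\|_{L^2}=o(m^{-p})$ for some $p>0$. We always have
$$V^{-1}=1+k_x^\top(K-k_xk_x^\top+\sigma_\epsilon^2I)^{-1}k_x\le1+n/\sigma_\epsilon^2,\tag{3}$$
so $\mathrm{kl}=O(\log m)$. The event $V<v/2$ has negligible probability by Proposition 1. Outside it, $v/\zeta$ is bounded and tends to one in probability. Hence
$$\mathbb E\,\mathrm{kl}=\tfrac14\mathbb EZ^2+o(m^{-2p}).\tag{4}$$

*Lower bound in (a).* We may assume $\mathbb E\,\mathrm{kl}=O(1/m)$. The function $U=W/v$ is bounded, has nonnegative rank at most $D+1$, and satisfies $\mathbb EU\to1$. Fix $r>\rho$, and put $A'=A\,\mathbf 1\{\|A\|_F^2\le r^2m\}$ and $Y'=x^\top A'x$. Then $Y'-Y=o_*(m^{-1/2})$. Theorem 1(a) and Proposition 1 give
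$$\mathbb E[UY']\le\frac{2\rho r\,t^{3/2}+o(1)}m,\qquad \mathbb E[VY'/v]=\frac{2\rho^2+o(1)}m .$$
Apply (2) with $Z=Y'$ and let $r\downarrow\rho$.

*Lower bound in (b).* We may assume $\mathbb E\,\mathrm{kl}=O(m^{-2})$. Then $\|W-V\|_{L^2}=O(1/m)$, so $\mathbb E[UY]=(2\rho^2+o(1))/m$. Theorem 1(b) gives
$$\mathbb E[UT]\ge(4\rho^4-o(1))/m^2 .$$
On the other hand $\mathbb E[VT/v]=o(m^{-2})$, because $T$ is orthogonal to $1+Y+R/v$. Applying (2) with $Z=T$ yields
$$\mathbb E\,\mathrm{kl}\ge(1-o(1))\frac{16\rho^8/m^4}{32\rho^4/m^2}=(1-o(1))\frac{\rho^4}{2m^2}.$$

*The mean in the upper bounds.* Append $\binom{m+J}J$ latent coordinates of zero variance that carry the mean from Proposition 2. Its expected squared error is $O(m^{-J})$ by Appendix A.2. Every $W$ below lies between a positive constant and $3e^\kappa$, so the mean contributes $O(m^{-J})$ to the divergence. Take $J=2$ in (a) and $J=3$ in (b).

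*Upper bound in (a).* For $t=0$, take $W=v$ and use (4) with $Z=-Y$.

For $t>0$, choose $0<\gamma<\min(1,t^{3/2})$. Then choose $r>\rho$ and $\delta>0$ with $(1+\delta)(\gamma r/\rho)^{2/3}<t$. By Proposition 3 with $\gamma r$ in place of $r$, the variance $W=v\,\Xi(\gamma A',x)$ fits within the budget $D$. Equation (4) applies with $Z=(\gamma-1)Y$ and gives $m\,\mathbb E\,\mathrm{kl}\to(1-\gamma)^2\rho^2/2$. Let $\gamma$ increase to $\min(1,t^{3/2})$.

*Upper bound in (b).* Projection onto harmonics of a fixed degree is bounded in $L^p$, $p\ge2$, uniformly in $m$, by hypercontractivity. Proposition 4 therefore applies to
$$F=1+R/v-\tfrac12\mathbb E_xY^2$$
with $\theta=\frac13+\frac\varepsilon2$, since $(L/m)^{3/2}=m^{-1+3\varepsilon/4}$.

Take $\Xi$ from Proposition 3 with $r=\kappa$ and $\delta=1$, and set $W=v\,\Xi(A,x)\hat F$. Nonnegative rank is submultiplicative, so $W$ fits within the budget. Up to errors that are $o(1/m)$ in $L^2$,
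$$W/v=e^YF=1+Y+R/v+\tfrac12(Y^2-\mathbb E_xY^2)=V/v+T/2 .$$
By (4), $\mathbb E\,\mathrm{kl}\sim\mathbb ET^2/16\sim\rho^4/(2m^2)$.

*Part (c).* Fix $J\ge4$ and let $F$ be the projection of $V/v$ onto harmonics of degree less than $J$. Proposition 1 gives $F_0-1=O_*(1/m)$ and $F_j=O_*(m^{-j/4})$ for $j\ge1$. Here part 2 covers $j\le3$, and part 3 covers $j\ge4$.

Proposition 4 applies with $\theta=\frac12+\frac\varepsilon2$. The variance $W=v\hat F$ then satisfies $\|W-V\|_{L^2}=O(m^{1-J/2})$. Since $J$ is arbitrary, (4) with $Z=0$ finishes the proof. ∎

## 5 Discussion

The remedies of Young (2026a) change what the encoder computes. Theorem 2 gives the limit of all such changes for a diagonal model. Until $\log d_z$ is of order $m^{1/3}$, the model does no better, to leading order, than one that reports the same error bar at every target. The remaining divergence is $\alpha\rho^2/(2n)$, the same order in $n$ as the gap that second-order pooling is meant to close. Reducing it to order $n^{-3}$ takes $\exp(m^{1/2+o(1)})$ diagonal coordinates, against $O(m^3)$ with a full covariance.

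The lower bounds rely on bounded variance and on the linear decoder with constant noise. They do not cover nonlinear decoders or variance heads that see the context and target jointly. The results are asymptotic in the input dimension and say little about low-dimensional problems. We have not determined the shape of the second drop, near $\log d_z=\sqrt m$.

## Appendix A Proofs

### A.1 Proof of Proposition 1 (Variance Expansion)

**Part 1.** From $K\succeq a_0\mathbf 1\mathbf 1^\top$ we get $a_0\mathbf 1^\top M\mathbf 1\le1$. From $K\succeq a_1XX^\top$ we get
$$a_1I-B\succeq a_1(I+a_1X^\top X/\sigma_\epsilon^2)^{-1}.$$
Thus $0\preceq B\preceq I$. Since $\operatorname{tr}X^\top X=n$, Jensen's inequality gives $v\ge a_1-\operatorname{tr}B/m\ge1/\kappa$, and so $\|A\|_{\rm op}\le\kappa$. Rotating all inputs fixes $K$ and conjugates $A$, which proves invariance.

Write $K+\sigma_\epsilon^2I=a_0\mathbf 1\mathbf 1^\top+K'$, where
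$$K'=a_1XX^\top+(1-a_0-a_1+\sigma_\epsilon^2)I+K''\succeq\sigma_\epsilon^2I.$$
The matrix $K''$ has zero diagonal and $|K''_{il}|\le(x_i^\top x_l)^2$, so $\|K''\|_F=O_*(1)$. The standard bound for matrices with independent subgaussian rows gives $\|X\|_{\rm op}=O_*(1)$. The identity $a_0M\mathbf 1=(\mathbf 1-MK'\mathbf 1)/n$ now yields
$$\|a_0M\mathbf 1\|=O_*(m^{-1/2}),\qquad a_0^2\mathbf 1^\top M\mathbf 1=a_0-\tfrac1n(a_0M\mathbf 1)^\top K'\mathbf 1=a_0+O_*(1/m).\tag{5}$$
The matrix $M-K'^{-1}$ has rank at most one and bounded norm. By the resolvent identity, $\|B-\beta(X^\top X)\|_F=O_*(1)$. The Marchenko–Pastur theorem gives $v\to1-a_0-\mathbb E\beta(\lambda)$ and $\|A\|_F^2/m\to\rho^2$.

**Part 3.** Let $s=Xx$, with entrywise powers $s^j$. For $j\ge1$, both $s^j$ and the tail $\sum_{l\ge j}a_ls^l$ have entries bounded by $|s_i|^j$. Both therefore have norm $O_*(m^{(1-j)/2})$.

Write $V=1-\sum_{i,j}V_{ij}$ with $V_{ij}=a_ia_j(s^i)^\top Ms^j$. Using (5), for $i,j\ge1$ we have
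$$V_{ij}=O_*(m^{1-(i+j)/2}),\qquad V_{0j}=O_*(m^{-j/2}).$$
The terms with $i+j\ge J$ sum to
$$\sum_{i<J}a_i(s^i)^\top M\sum_{j\ge J-i}a_js^j+\Big(\sum_{i\ge J}a_is^i\Big)^{\!\top}Mk_x=O_*(m^{1-J/2}),$$
where we used $\|Mk_x\|\le1/\sigma_\epsilon$.

**Part 2.** We have $1-V_{00}-V_{11}=v(1+Y)$. The term $V_{01}$ is a linear form in $x$ whose coefficient vector has norm $O_*(m^{-1/2})$, so it is $O_*(1/m)$. So is $V_{02}$.

For the next terms we use the spherical Poincaré inequality $\|h-\mathbb E_xh\|_{L^p}\le c_pm^{-1/2}\|\nabla h\|_{L^p}$. The term $V_{12}$ is odd, with gradient $a_1a_2X^\top(Ms^2+2s\circ Ms)$. Each entry of $s\circ Ms$ is a product of two linear forms and is $O_*(1/m)$. The gradient is thus $O_*(m^{-1/2})$, and $V_{12}=O_*(1/m)$.

The gradients of $V_{13}$ and $V_{22}$ are bounded by a constant times $\|X\|_{\rm op}\|s\|_\infty^2\|s\|=O_*(m^{-1}\log m)$. These terms are therefore within $o_*(1/m)$ of their averages over $x$. All remaining terms total $O_*(m^{-3/2})$. Take
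$$R=-2(V_{01}+V_{02}+V_{12})-\mathbb E_x(2V_{13}+V_{22}).$$

**Part 4.** The Poincaré inequality gives $Y=O_*(m^{-1/2})$ and $x^\top A^2x-\mathbb E_xx^\top A^2x=O_*(m^{-1/2})$. Since $\mathbb E_xT=0$, the expansion of $T$ follows. The limits follow by bounded convergence from
$$\mathbb E_xY^2=\frac{2\|A\|_F^2}{m(m+2)},\qquad \mathbb E_xY^4=\frac{12\|A\|_F^4+48\operatorname{tr}A^4}{m(m+2)(m+4)(m+6)}.\qquad∎$$

### A.2 Proof of Proposition 2 (Full Covariance)

Write $f=w^\top z+f_{>J}$. Here $w$ lists the suitably scaled monomials of degree at most $J$, $z$ is standard Gaussian, and $f_{>J}$ is an independent GP. Use the exact posterior of $z$, and set $\sigma_d^2=\sum_{j>J}a_j$.

With $\tilde k=\sum_{j\le J}a_js^j$, the model has mean $\tilde k^\top My$ and variance $W=1-\tilde k^\top M\tilde k$. We have $\|k_x-\tilde k\|=O_*(m^{-J/2})$ and $y\mid X\sim\mathcal N(0,M^{-1})$. The errors in the mean and in the variance are therefore both $O_*(m^{-J/2})$.

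Outside an event of negligible probability, $V$ and $W$ both exceed $v/2$. On that event, (3) applies to $V$, and the same bound with $\tilde k$ applies to $W$. Its contribution to the expected divergence is negligible by Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 1 (Two Obstructions)

We use three published facts. Throughout, $p\ge2$.

- **(F1)** A 1-Lipschitz function of a Haar matrix in $SO(m)$, for the Frobenius metric, deviates from its mean by $t$ with probability at most $2e^{-cmt^2}$ (Meckes, 2019, Chapter 5).
- **(F2)** Suppose $G$ is a centered random vector whose 1-Lipschitz functions deviate from their means by $t$ with probability at most $2e^{-ct^2}$. Then, for every operator $\Phi$,
$$\|\langle G,\Phi G\rangle-\mathbb E\langle G,\Phi G\rangle\|_{L^p}\lesssim\sqrt p\,\|\Phi\|_F+p\|\Phi\|_{\rm op},$$
with a constant depending only on $c$ (Adamczak, 2015).
- **(F3)** Let $h$ be a homogeneous harmonic quartic with symmetric coefficient tensor $\mathsf H$, and let $g$ be standard Gaussian. Then
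$$\|h(g)\|_{L^p}\lesssim p^{3/2}\|\mathsf H\|_F+p^2\sup_{S^{m-1}}|h|.$$

Fact (F3) is a case of Latała's (2006) bound, in the form given by Adamczak and Wolff (2015). Derivatives of $h$ of order below four have mean zero, so that bound is $\sum_{\mathcal P}p^{|\mathcal P|/2}\|\mathsf H\|_{\mathcal P}$, summed over partitions of the four indices. Each partition norm is at most $\|\mathsf H\|_F$. The norm for the finest partition is $O(\sup|h|)$ by polarization.

**Reduction to product measures.** Write $U=\sum_jp_jP_j(C)Q_j(x)$, where $P_j,Q_j$ are probability densities and $\sum_jp_j=\mathbb EU$. Terms with $p_j<u_0e^{-L}$ have total weight at most $u_0m^{-5}$. Since $Y$ and $T$ are bounded, their contribution fits within the stated errors.

For every other term, $U\le u_0$ gives $\|P_j\|_\infty\|Q_j\|_\infty\le e^L$. So consider independent $A\sim P$ and $x\sim Q$, whose densities relative to the original laws are at most $e^{L_1}$ and $e^{L_2}$, with $L_1+L_2\le L$. It suffices to prove
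$$\mathbb E_{P\otimes Q}Y\le r\Big(\frac{4L}{3m}\Big)^{3/2}+O\Big(\frac L{m^{3/2}}+\frac{L^2}{m^2}\Big),\tag{6}$$
$$\mathbb E_{P\otimes Q}T\ge(\mathbb E_{P\otimes Q}Y)^2-O(L^2/m^3).\tag{7}$$
Summing with weights $p_j$ then gives (a), and gives (b) after Cauchy–Schwarz. By Hölder's inequality, the mean of $|Z|$ under $P$ or $Q$ is at most $e$ times the $L^p$ norm of $Z$ under the original law, with $p=L$.

**Concentration of the matrix.** Put $G=\sqrt mA$, a vector in the space $\mathcal S_0$ of traceless symmetric matrices. Given its spectrum $\Lambda$, the matrix $A$ is distributed as $O\Lambda O^\top$, a $2\kappa$-Lipschitz function of a Haar matrix $O$. By (F1), $G$ conditionally satisfies the hypothesis of (F2). Its conditional covariance is $c(\Lambda)I$ with $c(\Lambda)=O(1)$, because conjugation acts irreducibly on $\mathcal S_0$.

Let $\bar G=\mathbb E_PG$, $\bar c=\mathbb E_Pc(\Lambda)$ and $\Delta=\operatorname{Cov}_P(G)-\bar cI$. Apply the Hölder bound to linear functions of $G$, and to $\langle G,\Phi G\rangle-c(\Lambda)\operatorname{tr}\Phi$. This gives
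$$\|\bar G\|_F^2\lesssim L,\qquad |\operatorname{tr}(\Phi\Delta)|\lesssim\sqrt L\,\|\Phi\|_F+L\|\Phi\|_{\rm op}.\tag{8}$$

**Proof of (6).** Let $H\in\mathcal S_0$ and $0<\theta<1/(2\|H\|_{\rm op})$. Jensen's inequality in the radius of a standard Gaussian $g$ gives
$$\mathbb Ee^{\theta m\,x^\top Hx}\le\mathbb Ee^{\theta g^\top Hg}\le\exp\frac{\theta^2\|H\|_F^2}{1-2\theta\|H\|_{\rm op}}.\tag{9}$$
Combine this with $\theta\,\mathbb E_QZ\le L_2+\log\mathbb Ee^{\theta Z}$ and optimize over $\theta$ to obtain
$$m\,\mathbb E_Qx^\top Hx\le2\|H\|_F\sqrt{L_2}+2\|H\|_{\rm op}L_2.\tag{10}$$

For a fixed unit vector $u$, invariance shows that $u^\top Au$ has the law of $x^\top Ax$. The same argument under $P$, with either sign, therefore bounds $\bar A=\mathbb E_PA$:
$$m\|\bar A\|_{\rm op}\le2r\sqrt{mL_1}+2\kappa L_1 .$$
Take $H=\bar A$ in (10), and use $\|\bar A\|_F\lesssim\sqrt{L/m}$ from (8). The leading term in the resulting bound on $\mathbb E_{P\otimes Q}Y$ is $4rL_2\sqrt{L_1}/m^{3/2}$. It is largest at $L_1=L/3$ and $L_2=2L/3$, which gives (6).

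**Splitting the covariance.** Order the eigenvalues $\delta_i$ of $\Delta$ by decreasing absolute value, and let $l=\lceil L\rceil$. We test (8) against two operators that are diagonal in the eigenbasis of $\Delta$.

The first has eigenvalues $\operatorname{sign}(\delta_i)\mathbf 1\{i\le l\}$. It gives $\sum_{i\le l}|\delta_i|\lesssim L$, and hence $|\delta_i|\lesssim1$ for $i>l$.

The second has eigenvalues $\delta_i\mathbf 1\{i>l\}$. For $S^2=\sum_{i>l}\delta_i^2$ it gives $S^2\lesssim\sqrt L\,S+L$, and hence $S^2\lesssim L$.

Every $\delta_i$ is at least $-\bar c$, because a covariance is positive semidefinite. Let $\Delta_+$ collect the positive eigenvalues among the first $l$, and put $\Delta_0=\Delta-\Delta_+$. Then
$$\Delta_+\succeq0,\qquad\operatorname{tr}\Delta_+\lesssim L,\qquad\|\Delta_0\|_{\rm op}\lesssim1,\qquad\|\Delta_0\|_F\lesssim\sqrt L.\tag{11}$$

**Proof of (7).** Put $x^\circ=xx^\top-|x|^2I/m$. For a symmetric operator $\Phi$ on $\mathcal S_0$, the quartic $q(x)=\langle x^\circ,\Phi x^\circ\rangle$ has harmonic part
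$$h_\Phi=q-\frac{|x|^2\,\mathcal Lq}{2(m+4)}+\frac{|x|^4\,\mathcal L^2q}{8(m+2)(m+4)},$$
where $\mathcal L$ is the Laplacian. The map $\Phi\mapsto h_\Phi$ is linear, $h_I=0$, and $T=h_{A\otimes A}$ on the sphere. Therefore
$$m\,\mathbb E_PT=h_{\bar G\otimes\bar G}+h_{\Delta_+}+h_{\Delta_0}.$$

The Hölder bound gives $\mathbb E_Q(u^\top x)^2\lesssim L/m$ for unit vectors $u$. By (1) and Jensen's inequality, every $H\in\mathcal S_0$ then satisfies
$$\mathbb E_Qh_{H\otimes H}\ge(\mathbb E_Qx^\top Hx)^2-O(L\|H\|_F^2/m^2).$$
Apply this to $\bar G$ and to the eigenvectors of $\Delta_+$. By (8) and (11),
$$\mathbb E_Q\big[h_{\bar G\otimes\bar G}+h_{\Delta_+}\big]\ge m(\mathbb E_{P\otimes Q}Y)^2-O(L^2/m^2).$$

It remains to bound $h_{\Delta_0}$. Its coefficient tensor has Frobenius norm at most $\|\Delta_0\|_F\lesssim\sqrt L$, since symmetrization and removal of traces are orthogonal projections. For $\Phi=\Delta_0$ we have $|q|\lesssim1$ on the sphere. Polarization then gives $|\mathcal Lq|\lesssim m$ and $|\mathcal L^2q|\lesssim m^2$ there, so $\sup|h_{\Delta_0}|\lesssim1$.

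By (F3) with $p=L$, we get $\|h_{\Delta_0}(g)\|_{L^p}\lesssim L^2$. The radius and direction of $g$ are independent, and $\||g|^4\|_{L^p}\ge m^2$. Hence $\mathbb E_Q|h_{\Delta_0}|\lesssim L^2/m^2$. Adding the two estimates and dividing by $m$ proves (7). ∎

### A.4 Proof of Proposition 3 (Exponential Features)

**An exact mixture.** Set $\tau^2=4L/3$, $\eta=2/\tau^2$ and $\Gamma=I+\eta A$. These choices give $\tau^2/2=2L/3$ and $\eta^2r^2m/4=L/3$. Let $\phi(A,g)$ be the density of $\mathcal N(0,\Gamma)$ relative to $\mathcal N(0,I)$, and let $\psi(x,g)=e^{\tau g^\top x-\tau^2/2}$. For standard Gaussian $g$,
$$\mathbb E_g[\phi\psi]=\exp\big(\tfrac12\eta\tau^2x^\top Ax\big)=e^{x^\top Ax}.$$

**Truncation.** Under the law tilted by $\phi\psi$, we have $g=\tau\Gamma x+\Gamma^{1/2}\xi$ with $\xi$ standard Gaussian. Then $\log\psi$ is Gaussian with mean $2L/3+O(1)$ and variance $O(L)$. Also
$$\log\phi=\tfrac\eta2\xi^\top A\xi+\eta\tau\,x^\top\Gamma^{1/2}A\xi+x^\top\Gamma Ax-\tfrac12\log\det\Gamma .$$
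Because $A$ is traceless, the last two terms total at most $L/3+O(1)$. The second term is a centered Gaussian of variance $O(1/L)$. The first obeys the Gaussian bound in (9), with $\|\eta A\|_F^2=O(L)$ and $\|\eta A\|_{\rm op}=O(1/L)$.

Cap $\phi$ at $e^{L/3+\delta L/4}$ and $\psi$ at $e^{2L/3+\delta L/4}$, obtaining $\tilde\phi$ and $\tilde\psi$. Under the tilted law, a cap is exceeded with probability $O(e^{-cL})$. Hence, uniformly in $A$ and $x$,
$$\mathbb E_g[\tilde\phi\tilde\psi]=e^{x^\top Ax}+O(e^{-cL}).$$

**Sampling.** Draw $N=\lfloor e^{(1+\delta)L}\rfloor$ independent standard Gaussians $g_j$, and set
$$\Xi(A,x)=\frac1N\sum_j\tilde\phi(A,g_j)\,\tilde\psi(x,g_j).$$
Each summand lies in $[0,e^{(1+\delta/2)L}]$ and has mean at most $e^\kappa$. By Bernstein's inequality, a deviation of $m^{-3}$ at a fixed $(A,x)$ has probability at most $2\exp(-ce^{\delta L/2}m^{-6})$.

An $e^{-m}$-net of the pairs $(A,x)$ has $e^{O(m^3)}$ points, so a union bound covers the whole net. With probability tending to one, all $|g_j|^2\le2m$. In that case $\Xi$ is $e^{O(L)}$-Lipschitz, and the estimate extends from the net to all pairs. Fix such a draw. ∎

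### A.5 Proof of Proposition 4 (Softmax Features)

**A positive estimator.** Extend each $F_j$ to a homogeneous harmonic polynomial on $\mathbb R^m$. Let $\tau^2=L$ and let $\xi$ be standard Gaussian. The mean value property gives
$$\mathbb E_\xi F(C,x+\xi/\tau)=F(C,x).$$
For uniform $x$, the vector $x+\xi/\tau$ has a uniform direction that is independent of its length, and the length is $O_*(\sqrt{m/L})$. By homogeneity and the hypothesis,
$$F(C,x+\xi/\tau)-1=O_*(m^{-c}).$$

Let $\tilde F$ be $F$ clipped to $[\frac12,\frac32]$. For every $p>0$ we have $|\tilde F-F|\le2^p|F-1|^{p+1}$. So $\bar F(C,x)=\mathbb E_\xi\tilde F(C,x+\xi/\tau)$ differs negligibly from $F$ in $L^2$.

**Sampling.** Draw $N=\lceil e^{2L}\rceil$ independent standard Gaussians $g_j$, put $\psi_j=e^{\tau g_j^\top x-\tau^2/2}$, and define
$$\hat F(C,x)=\sum_j\tilde F(C,g_j/\tau)\,\frac{\psi_j(x)}{\sum_l\psi_l(x)} .$$
This function has nonnegative rank at most $N$ and takes values in $[\frac12,\frac32]$.

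Let $\bar\psi=N^{-1}\sum_j\psi_j$. Over the draw, $\bar\psi$ and $\hat F\bar\psi$ are sample means with expectations $1$ and $\bar F$, and $\mathbb E\psi_j^2=e^L$. Since
$$|\hat F-\bar F|\le|\hat F\bar\psi-\bar F|+\tfrac32|\bar\psi-1|,$$
the root mean square of $\hat F-\bar F$ is at most $3e^{-L/2}$ at every $(C,x)$. Some draw therefore satisfies $\|\hat F-\bar F\|_{L^2}\le3e^{-L/2}$, which is negligible. ∎
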